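# Harnessing LLMs as Agents: Shorter Proofs of What It Costs

Claude

*Autonomous unpublished manuscript*

The Language Model Agent Machine (LAM) of Zhao, Guo, Zhang, Zhang and Chen [1] measures the calls, storage and data movement that an agent harness spends around a fixed model. Its central theorem says that harness executions and red–blue pebblings meet exactly the same call–transfer budgets. We give a shorter proof of this theorem at full strength, and of the principal lower bounds in the other three resource laws of [1]. **Communication:** one rule simulates every memory interface, and one pigeonhole step gives the converse. **Access:** the single-stack FIFO frontier needs no normal form, and the pointer-chasing bound reduces to an average distance. **Recomputation:** counting the edges of a forest gives the bit-reversal tradeoff and narrows the ratio between its constants from 128 to 9. **Reliability:** flipping one hidden label and applying $1+y\le e^y$ gives the sampling bound, even for strategies that backtrack. All proofs are self-contained.

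## 1. Introduction

An agent harness decides which values stay in context, which are stored, and which are computed again. Zhao et al. [1] formalize these decisions and prove four laws about their cost. We take the first, the pebbling correspondence [1, Theorem 1], as their main theorem, since it holds for every computation graph and determines the whole region of feasible budgets. The other three laws are presented alongside it, so we treat their principal lower bounds too.

A harness can duplicate values, repeat work and overwrite memory. Several proofs in [1] first put the execution or pebbling into a more convenient form and then argue about the result. We show that these preparatory steps can be dropped.

- **The correspondence can be checked one step at a time (Section 4).** The proof in [1] translates the random-access, stream and stack interfaces in turn. For the converse, it colours the lifetimes of blue pebbles and removes redundant moves before building a machine. We use one rule for all interfaces. In the converse, we ask only that the machine hold *at least* the pebbled values, so no advance planning is needed (Theorem 1).
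- **Stack copies can be ignored where they stand (Section 5).** The FIFO frontier follows from the lowest stack entry that is popped while its value is still needed (Proposition 5). For pointer chasing, conditioning once on the orbit gives the mean length of each hop exactly (Theorem 2).
- **Recomputed values form a forest (Section 6).** In any phase of a bit-reversal evaluation, the values of the first chain form at most $C+S$ trees. A tree containing widely spaced values has many edges, and each edge is a model call (Theorem 3).
- **Sampling needs no stage-by-stage analysis (Section 7).** Flipping one label turns a successful run into a run with exactly one wrong turn. These failure events are disjoint, so one inequality can be summed over the tree (Theorem 4).

**What is simplified.** Table 1 compares the arguments. Theorems 1–4 are numbered as in [1], and each implies its counterpart there. We use no result of [1]. We do not revisit its verification and checkpoint formulas, its other auxiliary results, or its experiments.

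**Table 1. Steps removed from the proofs.**

| Result | Steps in [1] that are removed | Replacement | Change in the statement |
|---|---|---|---|
| Pebbling correspondence | Cases by interface and by last copy; interval colouring; pruning of moves | One transfer rule; one containment invariant | None |
| FIFO frontier | Single-copy normal form | Lowest useful stack entry | None |
| Pointer chasing | Conditional distance estimates at each hop | Exact mean distance | $3/256$ becomes $3/16$ |
| Bit reversal | Reduction to black pebbling; blocked and unblocked gaps | Edge count in a forest | $(1/32,\,4)$ becomes $(2/9,\,2)$ |
| Sampling | Conditioning on histories; Bretagnolle–Huber, Jensen and AM–GM inequalities | Label flip and $1+y\le e^y$ | Stage-locality is dropped |

## 2. Related Work

**Machines and pebble games.** Pebbles have long served as a model of registers [2], and Hong and Kung [3] introduced the two-colour game for data movement. The only earlier proof of the LAM correspondence that we know is in [1]. Ours remains a direct simulation and uses the same map from configurations to pebble positions. The saving is in verifying the two directions. Overwriting a location whose value is no longer needed is a standard idea in register allocation.

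**Access and recomputation.** The ordering of first reads in pointer chasing, the count at two instants for FIFO, and the schedules for both tasks come from [1]. Lengauer and Tarjan [4] proved the bit-reversal tradeoff for black pebbling; see also [5]. We keep their division into phases, the spacing property of bit reversal, and evenly spaced checkpoints. We replace their analysis of pebble-free gaps. The feasibility argument for bit reversal is that of [1].

**Sampling under noise.** Bounds of order $n\log n$ for noisy queries are classical [6]; see [7] for recent results. The hidden-tree family is from [1]. Our argument combines Wald's likelihood ratio [8], a one-coordinate flip as in Assouad's method [9], and an elementary form of the Donsker–Varadhan variational inequality [10]. A bound of the same shape, for identifying a concept from noisy membership queries, is proved in [11] by data processing for relative entropy.

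## 3. The Machine and Its Evaluations

**Machine model.** A LAM has a context of $C$ slots and a persistent memory with room for $S$ blocks. A *block* is a fixed-width string. A model call reads blocks in the context and puts its result in a free slot. A *transfer* carries one block between context and memory. We write $N$ for the number of model calls and $Q_{\rm blk}$ for the number of transfers. Appendix A lists the operations.

**Computation graph.** Let $G$ be a finite DAG with designated sinks. It is *$L$-realisable* if the model $L$ can compute the block of each non-source vertex in one call from the blocks of its predecessors.

**Definition 1** (Vertex-granular evaluation). In a vertex-granular evaluation of $G$, each input block is labelled by its source. Every call that returns a block is a model call for one non-source vertex $v$. It reads blocks labelled by the predecessors of $v$, and its result is labelled $v$. Copies keep their labels, and constants have none. At the end, each designated sink has a block in context or memory.

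The evaluation is *memory-initialized* if it starts with the sources in memory and an empty context, and receives no further input. It is *input-delivered* if it starts empty and receives each source exactly once.

These conventions cover the evaluations of [1, Definition 2 and Appendix B.1]. Copying, eviction and recomputation are unrestricted.

## 4. Communication: Simulating One Step at a Time

**The game.** A *pebble* is a pair consisting of a colour, red or blue, and a vertex. A *position* is a set of pebbles, at most $C$ red and at most $S$ blue. Play starts with blue pebbles on the sources and must end with a pebble on every designated sink. There are four moves:

- COMPUTE places red on a non-source vertex whose predecessors are all red.
- LOAD places red on a blue vertex.
- STORE places blue on a red vertex.
- DELETE removes a pebble.

As in [1], placing a pebble that is already present is a legal move and changes nothing.

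**Theorem 1** (Pebbling correspondence). *Let $G$ be an $L$-realisable DAG with designated sinks, and fix capacities $(C,S)$.*

1. *Every memory-initialized vertex-granular evaluation, on any memory interface, induces a legal pebbling with exactly one COMPUTE per model call and at most one LOAD or STORE per transfer.*
2. *Every legal pebbling induces such an evaluation on a random-access LAM, with at most one model call per COMPUTE and at most one transfer per LOAD or STORE.*

*Consequently, evaluations and pebblings have the same feasible call–transfer budget pairs and the same Pareto frontier.*

*Proof idea.* To imitate a transfer, update the colour of its destination first and the colour of its origin second. To imitate a new pebble, note that the existing pebbles of its colour are too few to use every location, so some location can be overwritten (Appendix B).

## 5. Access: Arguing on the Original Run

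**Pointer chasing.** Cell $i$ of a read-only table holds $\pi(i)$, where $\pi$ is a permutation of $\{1,\dots,n\}$. Put $a_0=1$ and $a_{j+1}=\pi(a_j)$. The task is to output $a_k$. A sequential machine starts with its head at cell 1, and $Q_{\rm move}$ counts its unit head moves. It is *non-speculative* if it reads only cell 1 and cells whose indices it has already read from the table.

**Theorem 2** (Pointer chasing). *Let $2\le k\le n/4$ and let $\pi$ be uniform. Random access solves the task with $Q_{\rm blk}=k$ and no head moves. It needs $C=1$ and no model call, or $C=2$ and $k$ calls if the model decodes the entries. Every always-correct non-speculative sequential machine, deterministic or zero-error randomised, has*
$$\mathbb E[Q_{\rm move}]\ \ge\ \frac{(n-k)(2k-1)}6\ \ge\ \frac{3}{16}kn .$$

*Proof idea.* When $a_0,\dots,a_k$ are distinct, the head must visit the first $k$ of them in order. The first hop has mean length $n/2$, and each later hop has mean length $n/3$ (Appendix C.1).

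**One stack (Proposition 5).** In $\mathrm{FIFO}_n$, blocks $x_1,\dots,x_n$ arrive in order and must be emitted in that order after the last arrival. With one stack, this is possible exactly when $n+1\le 2C$ and $S\ge\max\{n-C,0\}$. The optimal traffic is $2\max\{n-C,0\}$ (Appendix C.2).

## 6. Recomputation: Counting Edges in a Forest

**Bit reversal.** Let $n=2^m$, and let $\operatorname{rev}$ reverse $m$-bit strings. The DAG $\Delta_n^{\rm rev}$ has two paths, $u_0\to\dots\to u_{n-1}$ and $w_0\to\dots\to w_{n-1}$, and an edge $u_{\operatorname{rev}(j)}\to w_j$ for each $j$. Its designated sink is $w_{n-1}$.

**Theorem 3** (Storage and recomputation). *Let $\Delta_n^{\rm rev}$ be $L$-realisable, put $s=C+S$, and consider input-delivered vertex-granular evaluations.*

1. *Every evaluation has $N\ge\frac29(n^2/s+n)$.*
2. *If $C\ge3$ and $s\ge4$, some random-access evaluation has $N\le2(n^2/s+n)$ and $Q_{\rm blk}\le2n$. When $S\ge n$, the same bounds are attained with memory initialization.*
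3. *For $n\ge4$, an evaluation exists if and only if $C\ge3$ and $s\ge4$.*

Every evaluation computes all $n$ vertices $w_j$. On the feasible region, the optimum is therefore $\Theta(n)$ for $S\ge n$ under either convention, and $\Theta(n^2/C+n)$ for $S=0$.

*Proof idea.* Divide the $w_j$ into groups of $\ell$. A group needs $\ell$ values of the first chain, spaced $n/\ell$ apart, and these descend from at most $s$ held values. Producing them takes at least $(\ell-s)n/\ell$ calls (Appendix C.3).

## 7. Reliability: Flipping One Label

**The hidden tree.** Each internal node $u$ of the complete binary tree of depth $n$ has a *preferred* child, selected by an independent uniform bit $\theta_u$. A call at $u$ returns the preferred child with probability $(1+\gamma)/2$ and the other child otherwise, using fresh noise. The *designated leaf* is reached by following preferred children from the root. Nodes are encoded by their paths, in blocks of width $\Theta(n)$.

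The bound in [1] concerns *stage-local* strategies, which sample only at their current node and never revise a step. We allow a strategy to sample any nodes in any adaptive order before naming a leaf. Logarithms are natural.

**Theorem 4** (Sampling without feedback). *Let $0<\gamma\le1/2$ and $0<\delta\le1/4$. Suppose a strategy names the designated leaf with probability at least $1-\delta$ over the labels, the samples and its own randomness. Then*
$$\mathbb E[N]\ \ge\ \frac{n}{4\gamma^2}\log\frac{n}{4\delta}.$$

This implies the bound $\frac{n}{4\gamma^2}\log\frac n{8\delta}$ of [1], and it is $\Omega(n\gamma^{-2}\log(n/\delta))$ for $n\ge64\delta$.

*Proof idea.* Flipping $\theta_u$ changes the probability of a run by a factor exponential in the net vote at $u$. For the $n$ flips of a successful run to be unlikely, the net votes along its path must be large (Appendix D).

## 8. Conclusion

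The pebbling correspondence rests on two local facts: a transfer adds at most one pebble, and a position with room for another pebble leaves a machine location available. The other lower bounds also follow directly from the given execution. These arguments improve the constants for pointer chasing and bit reversal, and show that backtracking cannot remove the logarithmic cost of sampling on the hidden tree.

## A. Machine semantics

We restate the model of [1, Definition 3]. A finite controller chooses one operation per step. It sees its state, the last returned tag, its address or head position, which slots are occupied, and public counters determined by the step number and $n$. A randomised controller also reads a random tape. The operations are as follows.

- **Calls.** A model or tool call leaves its argument slots unchanged, returns a tag, and puts a block in a free slot. A verifier call returns only a tag. Results depend only on the opcode and arguments, together with fresh noise in Section 7.
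- **Context operations.** COPY duplicates a block into a free slot. EVICT empties a slot. CONST puts a block from a fixed finite set $K_0$ in a free slot.
- **Transfers.** READ copies a memory cell into a free slot, an empty cell giving a blank constant. WRITE copies a slot into a cell, replacing its contents. On a stack, PUSH and POP move a block between a slot and the top.
- **Addressing.** A random-access address is a fixed function of the public counters or the value of a register. SETADDR sets that register from a block, and SHIFT changes it by one. A sequential machine accesses only the cell under its head, which MOVE shifts by one cell.
- **Input and output.** INPUT puts the next input block in a free slot. EMIT outputs the block in a slot.

In particular, a random-access LAM can execute any fixed finite list of legal operations at fixed addresses, using one control state per operation.

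## B. Context–memory communication: proof of Theorem 1

Call the context slots *red locations* and the memory cells *blue locations*. The *shadow* of a configuration is the set of pebbles $(c,v)$ such that some location of colour $c$ holds a block labelled $v$. A shadow has at most $C$ red and $S$ blue pebbles, so it is a position. The initial and final conditions on an evaluation are exactly the game's conditions on its shadow.

*Proof of (1).* We follow the shadow. Let a step change it from $P$ to $P'$. A model call for $v$ is a COMPUTE of $v$. Any other step with $P'\subseteq P$ is imitated by deletions. The only remaining possibility is a transfer that adds a single pebble $p$, on a vertex carrying the opposite colour in $P$. Delete the pebbles of $P\setminus P'$ that have the colour of $p$, place $p$ by a LOAD or STORE, and then delete the rest of $P\setminus P'$. The placement is legal because the opposite colour has not yet been touched. The capacities hold because, at each moment, the pebbles of a given colour all lie in $P$ or all lie in $P'$. ∎

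*Proof of (2).* Start with the sources in distinct cells, and maintain the invariant that *the shadow contains the current position $P$*. A move that adds no new pebble needs no machine step. Suppose a move adds a new pebble of colour $c$. For each pebble of $P$, reserve one location that witnesses it. Since the move respects the capacities, some location of colour $c$ is unreserved. Evict its block if it is an occupied slot, and direct the matching model call, READ or WRITE into it. The operands are in reserved locations because the move is legal. No reserved location changes, so the invariant persists. At the end the machine holds every designated sink. The operations form a fixed finite list, which a random-access LAM can execute. ∎

Neither translation increases either cost. The feasible budget pairs therefore coincide, and so do their minimal elements. This proves Theorem 1.

## C. Access and recomputation

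### C.1. Proof of Theorem 2

*Upper bound.* Read cell 1. Then, $k-1$ times, apply SETADDR to the block just read, evict it, and read the addressed cell. Emit the last block. Decoding through the model adds one slot and one call per read.

*Lower bound.* There are finitely many permutations, so almost every random tape gives a machine that is correct on all of them. Fix such a tape. Let $D$ be the event that $a_0,\dots,a_k$ are distinct. Then
$$\Pr[D]=\prod_{j=1}^k\frac{n-j}{n-j+1}=\frac{n-k}{n}.$$

Take $\pi\in D$. For $1\le j\le k$, the index $a_j\ne1$ appears only in cell $a_{j-1}$, so cell $a_j$ can be read only after cell $a_{j-1}$. If cell $a_{k-1}$ were never read, cell $a_k$ would be unread too. Swapping their contents would then change the correct answer without changing the run. Hence the head visits $a_0,\dots,a_{k-1}$ in order.

Given $D$, the tuple $(a_1,\dots,a_k)$ is uniform among tuples of distinct elements of $\{2,\dots,n\}$. Thus $a_1-a_0$ has mean $n/2$, and each later hop has mean length
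$$\binom{n-1}{2}^{-1}\sum_{r=1}^{n-2}r(n-1-r)=\frac n3 .$$
Therefore
$$\mathbb E[Q_{\rm move}]\ge\frac{n-k}{n}\Big(\frac n2+(k-2)\frac n3\Big)=\frac{(n-k)(2k-1)}6 .$$
Finally, $n-k\ge3n/4$ and $2k-1\ge3k/2$. Averaging over tapes completes the proof. ∎

### C.2. The single-stack frontier

The following is [1, Corollary 19].

**Proposition 5** (FIFO on one stack). *Consider one-stack LAMs with no model or tool calls, and with arbitrary verifiers and finite control. Assume that at least $n$ blocks lie outside $K_0$, and put $r=\max\{n-C,0\}$. Then $\mathrm{FIFO}_n$ is solvable if and only if $n+1\le2C$ and $S\ge r$. When it is solvable, the least worst-case number of transfers is $2r$.*

*Proof. Lower bounds.* Use distinct inputs outside $K_0$, so that the $j$th output must be a copy of $x_j$. An *entry* is one stay of a block on the stack, beginning with its push. Call an entry *useful* if it holds some $x_j$ and is popped before $x_j$ is emitted. At every moment:

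> (∗) If $x_j$ has arrived, has not been emitted, and has no copy in context, then a useful entry on the stack holds $x_j$.

Indeed, a copy must return to the context before the emission, and no new copy can be pushed until one does.

Just after the last arrival, (∗) gives at least $r$ useful entries. Each is pushed and popped, so $S\ge r$ and $Q_{\rm blk}\ge2r$.

If $r=0$, then $n+1\le2C$ is immediate. Otherwise take the lowest useful entry at that time, and let it hold $x_i$. Just before its push and just after its pop, the stack consists of the entries beneath it, none of which is useful. By (∗), the context holds $x_1,\dots,x_i$ at the first moment and $x_i,\dots,x_n$ at the second. Adding $i\le C$ and $n-i+1\le C$ gives $n+1\le2C$.

*Construction.* Here $r+1\le C$. Receive $x_1,\dots,x_{r+1}$, push $x_{r+1},\dots,x_2$ in that order, and keep all later arrivals in context. The context then holds $n-r\le C$ blocks. Emit and evict $x_1$. Use its slot to pop, emit and evict each stacked block in turn. Finally, emit the remaining blocks. ∎

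### C.3. Proof of Theorem 3

*Lower bound.* Let $\ell\le n$ be a power of two and put $d=n/\ell$. The first computations of $w_0,w_1,\dots$ occur in that order. Starting just after the delivery of $u_0$, cut the run into $d$ phases, each containing $\ell$ of these first computations. Within a phase, their indices $j$ share the leading $\log_2d$ bits. The numbers $\operatorname{rev}(j)$ are therefore distinct and congruent modulo $d$.

Build a forest for each phase, identifying every block with its copies. The roots are the at most $s$ blocks of the $u$-chain held when the phase begins. Each call of the phase that computes some $u_i$ adds its result as a child of its argument $u_{i-1}$. Thus each edge represents one call and changes the index by one.

Mark the $\ell$ nodes used as $u$-arguments by the first computations of the phase. Their indices are at least $d$ apart, so a tree with $r$ marks has at least $(r-1)d$ edges. Summing over at most $s$ trees gives at least $(\ell-s)d$ calls in the phase. There are $d$ phases, and the $w_j$ need $n$ further calls, so
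$$N\ \ge\ n+(\ell-s)\frac{n^2}{\ell^2}\ =\ n+\frac s\ell\Big(1-\frac s\ell\Big)\frac{n^2}{s}.$$

If $s\le2n/3$, take for $\ell$ the least power of two that is at least $3s/2$. Then $\ell\le n$ and $1/3<s/\ell\le2/3$, which gives $N\ge n+\frac29n^2/s$. If $s>2n/3$, then $\frac29(n^2/s+n)<n\le N$.

*Upper bound.* Set aside three working slots, leaving $k=s-3\ge s/4$ other locations. Put $g=\lceil n/k\rceil$ and call $u_i$ a *checkpoint* if $g$ divides $i$. There are at most $k$ checkpoints. Compute the $u$-chain once, alternating between two working slots, and save each checkpoint in its own location.

Now compute $w_0,\dots,w_{n-1}$ in order. For $w_j$, keep $w_{j-1}$, if there is one, in a working slot. With the other two, fetch the last checkpoint at or before $u_{\operatorname{rev}(j)}$, advance to $u_{\operatorname{rev}(j)}$, and compute $w_j$. Then evict its arguments. Since $\operatorname{rev}$ is a permutation,
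$$N=2n-1+\sum_{i=0}^{n-1}(i\bmod g)\ \le\ 2n+\frac{n(g-1)}2\ \le\ 2n+\frac{n^2}{2k}\ \le\ 2\Big(\frac{n^2}s+n\Big).$$
There are at most $n$ writes and $n$ reads. The schedule inspects no block, so the public counters can drive it.

With memory initialization, use the cell containing $u_0$ as its checkpoint location. One read replaces the delivery, and at most $n-1$ checkpoints are written, so again $Q_{\rm blk}\le2n$.

*Feasibility.* Let $n\ge4$. Computing $w_1$ needs two argument slots and a result slot, so $C\ge3$. Suppose $C=3$ and $S=0$. Just after the first computation of $w_1$, the machine holds only $w_0$, $w_1$ and $u_{n/2}$. The source is not delivered again, so $u_{n/4}$ can no longer be obtained. But $w_2$ needs it. Hence $s\ge4$, and the construction above gives the converse. ∎

## D. Sampling: proof of Theorem 4

Assume $\mathbb E[N]<\infty$, since otherwise there is nothing to prove. Put
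$$\lambda=\log\frac{1+\gamma}{1-\gamma}=\int_0^\gamma\frac{2\,dx}{1-x^2}\le3\gamma .$$
For an internal node $u$, let $Z_u$ be the number of calls at $u$ that return the preferred child, minus the number that return the other child. Whether a $t$th call is made is decided before its noise is drawn, so that call contributes $\gamma\Pr[N\ge t]$ to $\mathbb E\sum_uZ_u$. Summing over $t$, with $N$ as a dominating variable, gives
$$\sum_u\mathbb E[Z_u]=\gamma\,\mathbb E[N].$$

Let $A_u$ be the event that the output is correct and its path passes through $u$. Let $B_u$ be the event that the output path takes a non-preferred child at $u$ and nowhere else. A correct output lies in exactly $n$ of the events $A_u$, and the $B_u$ are disjoint failure events. Hence
$$\sum_u\Pr[A_u]\ge n(1-\delta),\qquad \sum_u\Pr[B_u]\le\delta .$$

*The flip.* Fix the strategy's random tape. An outcome then consists of the labels and a finite transcript of calls and answers, and the transcript determines the output. Flipping $\theta_u$ while keeping the transcript is a bijection on outcomes. It multiplies the probability of an outcome by $e^{-\lambda Z_u}$, and it maps $A_u$ onto $B_u$. Summing over outcomes and averaging over tapes gives
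$$\mathbb E[e^{-\lambda Z_u}]=1,\qquad \mathbb E[e^{-\lambda Z_u}\mathbf 1_{A_u}]=\Pr[B_u].$$

*The sum.* Put $Y_u=\mathbf 1_{A_u}\log(n/\delta)-\lambda Z_u$. Since $y\le e^y-1$, these two identities give
$$\mathbb E[Y_u]\ \le\ \mathbb E[e^{Y_u}]-1\ \le\ \frac n\delta\Pr[B_u].$$
Summing over $u$ yields
$$n(1-\delta)\log\frac n\delta-\lambda\gamma\,\mathbb E[N]\ \le\ n .$$
Finally, $\lambda\le3\gamma$, $1-\delta\ge\frac34$ and $\frac34\log4>1$. Therefore
$$3\gamma^2\,\mathbb E[N]\ \ge\ n\Big(\frac34\log\frac n\delta-1\Big)\ \ge\ \frac{3n}4\log\frac n{4\delta}. \qquad ∎$$
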